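# Learning coefficients and singular fluctuations: sharp bounds and Poisson mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two constants govern Bayesian learning in a singular model. The learning coefficient $\lambda$ gives the free energy. The singular fluctuation $\nu$ gives the gap between generalization and training loss, which WAIC and cross-validation estimate. We determine exactly what $\lambda$ says about $\nu$, for models that contain the true distribution and satisfy Watanabe's analyticity conditions. Given $\lambda$, its order and the inverse temperature $\beta$, the possible values of $\nu$ form an explicit interval, which is bounded only when $\beta<1$. We also find the sharp upper bound for submodels of exponential families of a given dimension.

We then treat overfitted mixtures of $N$ dimensional Poisson distributions, with Dirichlet$(\alpha)$ weights and positive rates in a compact box. If $\alpha<N/2$, changing the box and the prior on it leaves $\lambda$ fixed and moves $\nu$ over an explicit open interval, unbounded for $\beta\ge1$. If $\alpha\ge N/2$ and the truth has one component, $\nu$ does not depend on that prior, and we compute it. For one true component and a fixed prior on the rates, $\nu$ converges as the number of components grows, while $\lambda$ grows linearly.

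**Keywords.** learning coefficient, singular fluctuation, information criteria, Poisson mixture

## Introduction

Mixtures, layered neural networks and other models with hidden variables have degenerate Fisher information. For them, the constant $d/2$ behind AIC and BIC splits into two different constants.

Let $x^n=(x_1,\dots,x_n)$ be independent samples from $q(x)$, and let $p(x|w)$ be a model with prior $\psi(w)$. Throughout, $q$ belongs to the model and $\beta>0$ is fixed. Write $E_w^\beta$ and $V_w^\beta$ for the mean and variance under the posterior, which is proportional to $\psi(w)\prod_i p(x_i|w)^\beta$. The predictive density is $p(x|x^n)=E_w^\beta[p(x|w)]$. The generalization loss, training loss, WAIC and cross-validation loss are

$$G_n=-\int q(x)\log p(x|x^n)\,dx,\qquad T_n=-\frac1n\sum_i\log p(x_i|x^n),$$

$$W_n=T_n+\frac\beta n\sum_iV_w^\beta[\log p(x_i|w)],\qquad C_n=-\frac1n\sum_i\log p(x_i|x^n\backslash x_i).$$

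Let $B_g$ be the Kullback information from $q$ to $p(\cdot|x^n)$, and $K(w)$ that from $q$ to $p(\cdot|w)$.

Watanabe [2,3,4] showed that the complexity term of the free energy is $\lambda\log n-(\theta-1)\log\log n$, where $\lambda$ is the learning coefficient and $\theta$ its order. He also showed that the singular fluctuation $\nu$ satisfies

$$nE[B_g]\to\frac{\lambda-\nu}{\beta}+\nu,\qquad nE[G_n-T_n],\ \ nE[W_n-T_n],\ \ nE[C_n-T_n]\ \to\ 2\nu. \tag{1}$$

Aoyagi [1] computed $\lambda$ for a mixture of $H$ Poisson distributions in dimension $N$ when the truth has one component. Sato and Watanabe [5] allowed any number of true components. These values are the same for all positive priors, which is what makes them usable in the singular BIC [6]. Aoyagi also records an integral formula for $\nu$ involving $\lambda$ and $\theta$, but does not evaluate it.

In this paper we ask how far that computation can be carried from $\lambda$ to $\nu$. Theorem 5 gives the complete list of possible triples $(\lambda,\theta,\nu)$ under Watanabe's conditions. Its lower boundary is an explicit function $\nu_0(\lambda)<1/4$. Theorems 6–8 treat Poisson mixtures. For one true component, uniform weights, $H\ge2$ and $\beta=1$, they give the following.

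| $N$ | $\lambda$, from [1] | $\nu$ |
|---|---|---|
| $1$ | $(H+1)/4$ | $\frac12+\nu_0(\frac{H-1}4)$ for every prior on the rates; tends to $3/4$ as $H\to\infty$ |
| $2$ | $(H+1)/2$ | the matrix integral (3) for every prior on the rates; tends to $7/4$ |
| $\ge3$ | $(H-1+N)/2$ | any number above $\frac N2+\nu_0(\frac{H-1}2)$, depending on the prior on the rates |

Few singular fluctuations have been evaluated. Regular models have $\nu=\lambda=d/2$. Yamada and Watanabe [7] proved $\nu=\lambda$ in quasi-regular cases, and [8] contains overfitted mixtures with $\nu=\lambda=1/2$. Watanabe and Amari [9] analyzed limiting posteriors for particular cones. For $\beta<1$, the inequality $\nu\le\lambda/(1-\beta)$ is immediate from (1) and $B_g\ge0$; we show that it is strict and cannot be improved.

The threshold $\alpha=N/2$ between emptying and merging components is due to Rousseau and Mengersen [10]. The tangent cone of a mixture is known as a set [11,12], and here we find the measure that the prior induces on it. Our use of nearly orthogonal scores follows Hartigan [13], and Lemma 9(2) is modeled on the annealed limit of the random energy model [14].

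## 1. Main results

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of a real separable Hilbert space, usually $L^2(q)$. Let $\xi$ be the centered Gaussian process with $E[\xi(h)\xi(h')]=(h,h')$.

**Definition 1** *A cone measure of degree $\lambda>0$ is a positive multiple $\mu$ of the image of $t^{2\lambda-1}dt\,\sigma(d\omega)$ under $(t,\omega)\mapsto t\omega$, $t>0$. The direction measure $\sigma$ is a probability measure on a compact set $\Omega$ of unit vectors on which $\xi$ has a continuous version. Put*

$$\langle\chi\rangle=\frac{\int\chi(h)\,e^{\beta\xi(h)-\beta\|h\|^2/2}\,\mu(dh)}{\int e^{\beta\xi(h)-\beta\|h\|^2/2}\,\mu(dh)},\qquad \nu(\mu)=\frac12E\langle\xi(h)\rangle .$$

**Definition 2** *Let $\ell_w=\log(p(\cdot|w)/q)$. A cone measure $\mu$ of degree $\lambda$ is the tangent measure of $(q,p,\psi)$, with order $\theta$, if*

$$\frac1{\varepsilon^{2\lambda}|\log\varepsilon|^{\theta-1}}\int\chi(\ell_w/\varepsilon)\,\psi(w)\,dw\to\int\chi\,d\mu\qquad(\varepsilon\to0)$$

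*for every bounded continuous $\chi$ on $L^2(q)$ with bounded support.*

**Theorem 3 (Watanabe [2, Chapters 4–6], [3])** *Assume that $q$ belongs to the model and that the fundamental conditions of [2] hold:*

- *the parameter set is compact and defined by analytic inequalities;*
- *$\psi$ is a nonnegative analytic function times a positive smooth one;*
- *$w\mapsto\ell_w$ extends to an $L^6(q)$-valued analytic function, with the integrable envelopes required there.*

*Then a tangent measure $\mu$ exists. Its degree is the learning coefficient $\lambda\in\mathbf Q$, its order is $\theta$, and (1) holds with $\nu=\nu(\mu)$.*

This is a restatement in our notation. After resolution of singularities, Watanabe writes $K=u^{2\kappa}$ and $\ell=-u^\kappa a(\cdot,u)$. Where $K=0$, the function $\omega(u)=-a(\cdot,u)/\sqrt2$ is a unit vector of mean zero, and $\sigma$ is the normalized image of his measure $du^*$. Taking $t^2/2$ as the radial variable turns $\nu(\mu)$ into his integral for $\nu$.

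**Example 4** Let $g(s)=\int_0^\infty t^{2\lambda-1}e^{st-t^2/2}dt$.

(1) If $\sigma$ is a point mass, then $\nu(\mu)$ equals

$$\nu_0(\lambda)=\frac1{2\beta}E\Big[\frac{s\,g'(s)}{g(s)}\Big],\qquad s\sim\mathcal N(0,\beta).$$

(2) If $\sigma$ is uniform on the unit sphere of $\mathbf R^D$, termwise integration shows that $\int g(y\cdot\omega)\,d\sigma$ is proportional to $\mathsf F(|y|^2/2)$, where $\mathsf F={}_1F_1(\lambda;D/2;\cdot)$ is Kummer's function. Hence $\nu(\mu)$ equals

$$\nu_D(\lambda)=\frac1\beta E\Big[\frac{Y\,\mathsf F'(Y)}{\mathsf F(Y)}\Big],\qquad Y\sim\frac\beta2\chi^2_D .$$

(3) Suppose $\mu$ is the product of Lebesgue measure on a $k$ dimensional subspace $L$ and a cone measure $\mu'$ on $L^\perp$. Then $\langle\cdot\rangle$ factorizes, and $\nu(\mu)=k/2+\nu(\mu')$.

Set $\nu_\infty(\lambda)=\lambda/(1-\beta)$ for $\beta<1$, and $\nu_\infty(\lambda)=\infty$ for $\beta\ge1$.

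**Theorem 5** *Let $\mu$ be a cone measure of degree $\lambda$.*

*(1) We have*

$$\nu_0(\lambda)\le\nu(\mu)<\nu_\infty(\lambda),$$

*with equality on the left exactly when $\sigma$ is a point mass. Moreover $0<\nu_0(\lambda)<1/4$.*

*(2) If $\sigma$ lies in a subspace of dimension $D$, then $\nu(\mu)\le\nu_D(\lambda)$. Equality holds exactly when $\sigma$ is uniform on the sphere of that subspace. As $D\to\infty$, $\nu_D(\lambda)$ increases to $\nu_\infty(\lambda)$.*

*(3) Let $\lambda>0$ be rational and let $\theta,D\ge1$ be integers. Every number in $[\nu_0(\lambda),\nu_D(\lambda)]$ is the singular fluctuation of a model with learning coefficient $\lambda$ and order $\theta$. The model can be taken to be $\mathcal N(P(w),I_D)$, with a polynomial map $P$, a smooth positive prior and $q=\mathcal N(0,I_D)$.*

So the triples $(\lambda,\theta,\nu)$ that occur in Theorem 3 are exactly those with $\lambda$ a positive rational, $\theta$ a positive integer and $\nu_0(\lambda)\le\nu<\nu_\infty(\lambda)$. Part (2) applies to every submodel of a $D$ dimensional exponential family, because the directions are then centered linear combinations of the sufficient statistics.

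We now consider Poisson mixtures. For $x\in\mathbf Z_{\ge0}^N$ let $\mathrm{Po}(x|b)=\prod_le^{-b_l}b_l^{x_l}/x_l!$, and put

$$p(x|w)=\sum_{i=1}^Ha_i\,\mathrm{Po}(x|b_i),\qquad q(x)=\sum_{j=1}^ra_j^*\,\mathrm{Po}(x|b_j^*),\qquad1\le r<H.$$

The $a_j^*$ are positive and the $b_j^*\in(0,\infty)^N$ are distinct. The weights have the Dirichlet$(\alpha,\dots,\alpha)$ prior with $\alpha>0$. Independently of the weights and of each other, the $b_i$ have density $\varphi$.

We assume that $\varphi$ is smooth and positive on a compact box $\Theta\subset(0,\infty)^N$ whose interior contains the $b_j^*$. We call $(\Theta,\varphi)$ the *rate prior*. The setting of [1] is $r=\alpha=1$. Put

$$m=H-r,\qquad k=r(N+1)-1,\qquad\lambda'=\frac m2\min\Big\{\alpha,\frac N2\Big\}.$$

Let $\pi_b=\mathrm{Po}(\cdot|b)/q$. Let $\tilde L$ be spanned by the values and first derivatives of $\pi_b$ at $b_1^*,\dots,b_r^*$, and let $L$ consist of its elements of mean zero. We define two kinds of measures on $\tilde L^\perp$.

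- Let $S_b$ be the projection of $\pi_b$ onto $\tilde L^\perp$. Then $\tau_\varphi$ is the image of $t^{\alpha-1}dt\,\varphi(b)db$ under $(t,b)\mapsto tS_b$.
- Let $Q_j(v)$ be the projection of the directional derivative $\frac12\partial_v^2\pi_b$ at $b_j^*$. Then $\tau_j$ is the image of Lebesgue measure on $\mathbf R^N$ under $Q_j$.

**Theorem 6** *The Poisson mixture has a tangent measure $\mu$ of degree $\lambda=k/2+\lambda'$. It is the product of Lebesgue measure on the $k$ dimensional space $L$ and a multiple of*

$$\mu'=\begin{cases}\tau_\varphi^{*m}&\text{if }\alpha<N/2,\\[3pt]\big(\sum_j\varphi(b_j^*)\,\tau_j\big)^{*m}&\text{if }\alpha=N/2,\\[3pt]\sum_{m_1+\dots+m_r=m}c_{m_1\dots m_r}\,\tau_1^{*m_1}*\dots*\tau_r^{*m_r}&\text{if }\alpha>N/2.\end{cases}$$

*Here $*$ denotes convolution and, with $\gamma=\alpha-N/2$,*

$$c_{m_1\dots m_r}=\prod_{j=1}^r\frac{\big(\varphi(b_j^*)\,(a_j^*)^\gamma\big)^{m_j}}{(m_j+1)!\;\Gamma((m_j+1)\gamma)}.$$

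*The order is $m+1$ if $\alpha=N/2$, and $1$ otherwise. The relations (1) hold with*

$$\nu=\frac k2+\nu(\mu'). \tag{2}$$

For $\alpha=1$ this $\lambda$ is the value found in [1,5]. The log likelihood ratio of a Poisson mixture need not be analytic in the sense of Theorem 3, so we prove (1) for this model directly.

By Theorem 5, $\nu-k/2$ must lie between $\nu_0(\lambda')$ and $\nu_\infty(\lambda')$. The next theorem shows that Poisson mixtures use all of this room.

**Theorem 7** *Fix $q$, $H$, $\alpha$ and $\beta$.*

*(1) Let $\alpha<N/2$. As $(\Theta,\varphi)$ ranges over all rate priors, the set of values of $\nu$ is exactly the open interval*

$$\Big(\frac k2+\nu_0(\lambda'),\ \frac k2+\nu_\infty(\lambda')\Big).$$

*(2) Let $\alpha\ge N/2$. Then $\nu\le k/2+\nu_D(\lambda')$ for every rate prior, where $D=rN(N+1)/2$.*

*(3) Let $\alpha\ge N/2$ and $r=1$. Then $\nu$ does not depend on the rate prior, on $b_1^*$ or on $\alpha$:*

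$$\nu=\frac N2+\frac12E\,\frac{\int\operatorname{tr}(XUU^t)\,e^{\beta\operatorname{tr}(XUU^t)-\beta\|UU^t\|^2/2}\,dU}{\int e^{\beta\operatorname{tr}(XUU^t)-\beta\|UU^t\|^2/2}\,dU}. \tag{3}$$

*Here $U$ ranges over $\mathbf R^{N\times(H-1)}$, the norm is the Frobenius norm, and the $N\times N$ matrix $X$ has independent standard normal entries. For $N=1$ the lower bound is attained:*

$$\nu=\frac12+\nu_0\Big(\frac{H-1}4\Big)<\frac34 .$$

**Theorem 8** *Let $r=1$, and fix $q$, $\alpha$ and the rate prior. There is a positive semidefinite trace class operator $\Sigma$, independent of $\beta$, such that*

$$\lim_{H\to\infty}\nu=\frac N2+\frac12\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big)<\infty .$$

*If $\alpha\ge N/2$, the limit is $N(N+5)/8$.*

## 2. Conclusion

Under Watanabe's conditions, the learning coefficient restricts the singular fluctuation only through $\nu_0(\lambda)\le\nu<\nu_\infty(\lambda)$, and the order adds no restriction.

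In the setting of [1], the formula for $\lambda$ has a counterpart for $\nu$ that is free of the prior exactly when $N\le2$. For $N\ge3$, no penalty that depends only on the model and the truth removes the first order bias of the training loss for all rate priors. Away from $\beta=1$, the generalization error is also affected. By (1) and Theorem 7(1), $\lim nE[B_g]$ can be arbitrarily large when $\beta>1$. When $\beta<1$, it can be arbitrarily close to $k/2$, the value for a model with no redundant components.

Our construction of values near $\nu_\infty$ uses large boxes, and we have not determined the supremum of $\nu$ for a fixed box. Theorem 8 is proved only for $r=1$.

## A. Proof of Theorem 5

Integration by parts gives $g''=sg'+2\lambda g$. The functions $g'/g$ and $M=g''/g$ are the first two moments of an exponential family on $(0,\infty)$ with natural parameter $s$. So $g$, $g'/g$ and $M$ are positive and strictly increasing. From $M=2\lambda+sg'/g$ and $g'/g\le\sqrt M$ we get $M(s)\le s^2+4\lambda$, and $M(s)\to\infty$ as $s\to\infty$.

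Put $s_\omega=\sqrt\beta\,\xi(\omega)$. Rescaling $t$ by $\sqrt\beta$ gives

$$2\lambda+2\beta\nu(\mu)=\beta E\langle\|h\|^2\rangle=E\,\frac{\int M(s_\omega)g(s_\omega)\,d\sigma}{\int g(s_\omega)\,d\sigma}. \tag{4}$$

The ratio is at most $\beta\Xi^2+4\lambda$, where $\Xi=\sup_\Omega|\xi|$ has all moments by Fernique's theorem. In particular $\nu(\mu)$ is finite.

We use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance. If both are strictly increasing, the covariance vanishes only when the variable is constant.

**Lemma 9** *Let $\mu_J$ be cone measures of degree $\lambda$ with direction measures $\sigma_J$.*

*(1) If $\sigma_J\to\sigma$ weakly on a common set $\Omega$ as in Definition 1, then $\nu(\mu_J)\to\nu(\mu)$.*

*(2) If $\iint|(\omega,\omega')|\,d\sigma_J\,d\sigma_J\to0$, then $\liminf\nu(\mu_J)\ge\nu_\infty(\lambda)$.*

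*Proof.* Part (1) is dominated convergence in (4).

For (2), let $g_T(s)=g(\min\{s,T\})$ and $M_T(s)=M(\min\{s,T\})$. Apply the association inequality to $M_T$ and $g/g_T$, under the probability proportional to $g_T(s_\omega)d\sigma_J$. This gives

$$\frac{\int Mg\,d\sigma_J}{\int g\,d\sigma_J}\ge\frac{\int M_Tg\,d\sigma_J}{\int g\,d\sigma_J}\ge\frac{\int M_Tg_T\,d\sigma_J}{\int g_T\,d\sigma_J}.$$

For bounded $\chi$, the Hermite expansion gives

$$|\mathrm{Cov}(\chi(s_\omega),\chi(s_{\omega'}))|\le|(\omega,\omega')|\,\mathrm{Var}\,\chi(s),\qquad s\sim\mathcal N(0,\beta).$$

So the last ratio tends in probability to $E[M_Tg_T(s)]/E[g_T(s)]$. By Fatou's lemma, this number bounds the lower limit of (4) from below.

Now let $T\to\infty$, using

$$E[g^{(j)}(s)]=\int_0^\infty t^{2\lambda-1+j}e^{-(1-\beta)t^2/2}dt.$$

If $\beta<1$, the bound tends to $2\lambda/(1-\beta)=2\lambda+2\beta\nu_\infty$. If $\beta\ge1$, then $E[g_T]\to\infty$, while the contribution of $\{s\le s_0\}$ stays bounded. The lower limit of the bound is then at least $M(s_0)$ for every $s_0$, so it is infinite. ∎

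**Proof of (1).** By the association inequality, the ratio in (4) is at least $\int M(s_\omega)d\sigma$. The mean of the latter is $2\lambda+2\beta\nu_0(\lambda)$. Equality forces $\xi(\omega)=\xi(\omega')$ almost surely for $\sigma\otimes\sigma$-almost all pairs, so that $\sigma$ is a point mass.

For the upper bound, take an orthonormal basis $(e_i)$ and put $h_i=(h,e_i)$. By martingale convergence, the series $\xi(\omega)=\sum_i\xi(e_i)\omega_i$ converges in $C(\Omega)$, almost surely and in $L^2$. Gaussian integration by parts gives

$$E[\xi(e_i)\langle h_i\rangle]=\beta E[\langle h_i^2\rangle-\langle h_i\rangle^2].$$

Summing over $i$ and using (4), we recover Watanabe's equations of state:

$$2\nu=\beta E\big[\langle\|h\|^2\rangle-\|\langle h\rangle\|^2\big],\qquad\beta E\|\langle h\rangle\|^2=2\lambda-2(1-\beta)\nu. \tag{5}$$

If $\langle h\rangle=0$ almost surely, then $\langle\xi(h)\rangle=\sum_i\xi(e_i)\langle h_i\rangle=0$. Then $\nu=0$, and (5) gives $\lambda=0$, a contradiction. Hence $(1-\beta)\nu<\lambda$.

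Since $g'/g$ is strictly increasing, $\nu_0>0$. To bound $\nu_0$ from above, write $g(s)g(-s)$ as an integral over $(t,t')$ and substitute $u=t-t'$, $v=tt'$:

$$J(s):=g(s)g(-s)e^{-s^2/2}=\int_{\mathbf R}e^{-(u-s)^2/2}\phi(u)\,du,\qquad\phi(u)=\int_0^\infty\frac{v^{2\lambda-1}e^{-v}}{\sqrt{u^2+4v}}\,dv.$$

The function $\phi$ is even and strictly decreasing in $|u|$. For $s>0$,

$$J'(s)=\int_0^\infty ue^{-u^2/2}\big(\phi(s+u)-\phi(s-u)\big)\,du<0.$$

As $J$ is even, $4\beta\nu_0-\beta=E[s(\log J)'(s)]<0$.

**Proof of (2).** For $y\in\mathbf R^D$ put $u(y)=\log\int g(y\cdot\omega)\,d\sigma$. The differential equation for $g$ gives

$$\Delta u+|\nabla u|^2=y\cdot\nabla u+2\lambda .$$

Let $f(t)$ be the average of the radial derivative of $u$ over the sphere $|y|=t$. Write the average of $|\nabla u|^2$ as $f(t)^2+e(t)$, so that $e\ge0$. Then $f(0+)=0$, and averaging the equation gives

$$f'+\frac{D-1}tf+f^2+e=tf+2\lambda .$$

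The function $f_0$ belonging to the uniform measure satisfies the same equation with $e=0$. We compare these two Riccati equations. With

$$I(t)=t^{D-1}\exp\int_0^t\big(f(v)+f_0(v)-v\big)\,dv,$$

subtraction gives $(I\cdot(f_0-f))'=Ie\ge0$. The function $I\cdot(f_0-f)$ vanishes at $0+$, so $f\le f_0$.

For $y\sim\mathcal N(0,\beta I_D)$ we have

$$2\beta\nu(\mu)=E[y\cdot\nabla u(y)]=E[\,|y|f(|y|)\,].$$

Hence $\nu(\mu)\le\nu_D(\lambda)$.

Equality forces $e\equiv0$, which means that $u$ is radial. Since $e^u$ is proportional to the Laplace transform of $e^{-\|h\|^2/2}\mu$, the measure $\sigma$ is then uniform. In particular $\nu_D<\nu_{D+1}$. For the uniform measure, $\iint|(\omega,\omega')|\le D^{-1/2}$. Lemma 9(2) and part (1) now give $\nu_D\to\nu_\infty$.

**Proof of (3).** Write $\lambda=d/(4l)$ with positive integers $d,l$, and let $P_0(u)=\sum_{i=1}^du_i^{2l}$. Take $u^{(1)},\dots,u^{(\theta)}$ independent and uniform on $\{P_0\le1\}$. Each $P_0(u^{(j)})^{2\lambda}$ is then uniform on $[0,1]$. Independently, take $v$ in the shell $1\le|v|\le2$ of $\mathbf R^D$, with a smooth positive density that depends only on $v/|v|$. Put

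$$P(w)=P_0(u^{(1)})\cdots P_0(u^{(\theta)})\,v .$$

The prior probability of $|P|\le\varepsilon$ is asymptotic to a multiple of $\varepsilon^{2\lambda}|\log\varepsilon|^{\theta-1}$, and $P/|P|$ is independent of $|P|$. Since $\ell_w=P(w)\cdot x-|P(w)|^2/2$, the tangent measure has degree $\lambda$ and order $\theta$, and $\sigma$ is the law of $v/|v|$.

These laws form a convex set. It contains the uniform law and has point masses in its closure. By Lemma 9(1), every value in $(\nu_0,\nu_D]$ occurs. Replacing $v$ by a constant unit vector gives $\nu_0$. ∎

## B. Proof of Theorem 6

Constants do not depend on $w$, $x$ or $n$. An *envelope* is a function $F(x)=C^{1+|x|}$, where $|x|=\sum_lx_l$ and $C$ may change from line to line. Since $q(x)\le F(x)/\prod_lx_l!$, we have $\sum_xF(x)q(x)^c<\infty$ for every $c>0$.

Each set $\{|h|\le F\}$ is therefore compact in $L^2(q)$. With independent standard normal $\gamma_x$, the formula $\xi(h)=\sum_xh(x)\sqrt{q(x)}\,\gamma_x$ gives a linear version of $\xi$ that is continuous on these sets.

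**Step 1: the distance to the truth.** Divide $\Theta$ into $r$ cells according to the nearest $b_j^*$. For $b$ in cell $j$ put

$$z(b)=b-b_j^*,\qquad R_b=\pi_b-\pi_{b_j^*}-z(b)\cdot\nabla\pi_{b_j^*}.$$

Taylor's theorem gives $|R_b|\le|z(b)|^2F$. Also $R_b-S_b\in L$.

Write $z_i=z(b_i)$. Let $A_j$ and $\bar z_j$ be the sums of $a_i$ and of $a_iz_i$ over cell $j$. The vector $\eta=(A_j-a_j^*,\bar z_j)_{j\le r}$ lies in a space of dimension $k$, because $\sum_jA_j=1$. We have

$$f_w:=\frac{p(\cdot|w)}q-1=\Lambda\eta+\sum_{i=1}^Ha_iR_{b_i},\qquad\Lambda\eta=\sum_j\big[(A_j-a_j^*)\pi_{b_j^*}+\bar z_j\cdot\nabla\pi_{b_j^*}\big]. \tag{6}$$

For a polynomial $P(b)$, replacing monomials by falling factorials gives $\tilde P\in L^2(q)$ with $(\tilde P,\pi_b)=P(b)$. By polynomial interpolation, the values and derivatives of $\pi_b$ at distinct points are therefore linearly independent. So $\Lambda$ is an isomorphism onto $L$.

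We next use the positivity of the weights, as in [1,5]. Take $P(b)=\prod_j|b-b_j^*|^2$, which is at least $c|z(b)|^2$. Then $\tilde P\perp\tilde L$ and $(\tilde P,f_w)=\sum_ia_iP(b_i)$. Together with (6), this yields

$$\delta:=\|f_w\|\asymp|\eta|+\sum_ia_i|z_i|^2,\qquad|f_w|\le\delta F, \tag{7}$$

$$\|S_b\|\asymp|z(b)|^2,\qquad|S_b|\le\|S_b\|F,\qquad(\tilde P,S_b)\ge c\|S_b\|. \tag{8}$$

Since $1+f_w\ge1/F$, Taylor's theorem for the logarithm gives

$$|\ell_w|\le\delta F,\qquad|\ell_w-f_w|\le\delta^2F,\qquad|\ell_w-f_w+f_w^2/2|\le\delta^3F. \tag{9}$$

Thus $K(w)=\delta^2/2+O(\delta^3)$. By compactness, $K(w)\asymp\|\ell_w\|^2\asymp\delta^2$ on the whole parameter set. All $\ell_w$ therefore lie in a closed cone $\mathcal C=\{h:|h|\le\|h\|F\}$.

**Step 2: coordinates.** Fix a test function $\chi$ as in Definition 2. By (7), $\chi(\ell_w/\varepsilon)$ vanishes unless

$$|\eta|+\sum_ia_i|z_i|^2\le C\varepsilon. \tag{10}$$

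For small $\varepsilon$, the heaviest component of cell $j$ then has weight at least $a_j^*/(2H)$. By symmetry we may assume that it is component $j$, at the cost of a constant factor.

Replace the parameters of these $r$ components by $\eta$, using

$$a_j=A_j-\sum a_i,\qquad z_j=\Big(\bar z_j-\sum a_iz_i\Big)\Big/a_j, \tag{11}$$

where the sums run over the $i>r$ in cell $j$. In the coordinates $\eta,(a_i,b_i)_{i>r}$, the prior density is proportional to

$$\prod_{j\le r}a_j^{\alpha-1-N}\varphi(b_j)\ \prod_{i>r}a_i^{\alpha-1}\varphi(b_i),$$

and the first product is bounded. Put $\eta=\varepsilon\eta'$, which contributes $\varepsilon^k$.

**Step 3: the three limits.** In each case below, (10) confines the rescaled variables to a fixed set of finite measure, so dominated convergence applies. By (9) we may replace $\ell_w$ by $f_w$. The limit of $f_w/\varepsilon$ is $\Lambda\eta'$ plus a term independent of $\eta'$. Since Lebesgue measure on $L$ is translation invariant, that term may be projected onto $\tilde L^\perp$.

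*Case $\alpha<N/2$.* Put $a_i=\varepsilon t_i$ for $i>r$. Each such component contributes $\varepsilon^\alpha t^{\alpha-1}dt\,\varphi(b)db$. The region $t|z(b)|^2\le C$ has finite measure because $|z|^{-2\alpha}$ is integrable.

By (11), $a_j\to a_j^*$ and $z_j=O(\varepsilon)$ for $j\le r$. So $f_w/\varepsilon\to\Lambda\eta'+\sum_{i>r}t_iR_{b_i}$. This gives $\tau_\varphi^{*m}$, with normalization $\varepsilon^{k+m\alpha}$.

*Case $\alpha=N/2$.* For each $i>r$, fix its cell and put $z_i=\varepsilon^{s_i}e_i$ with $|e_i|=1$, and $a_i=t_i\varepsilon^{1-2s_i}$. Then

$$a^{\alpha-1}da\,db=\varepsilon^\alpha|\log\varepsilon|\;t^{\alpha-1}dt\,ds\,de .$$

For small $\varepsilon$ we have $t\le C$ and $s\ge-C$. When $s>1/2$, the constraint $a\le1$ also gives $t\le\exp(1-2s)$. This region has finite measure.

Up to null sets, the domain converges to $0<s_i<1/2$. There $a_i\to0$ and $z_i\to0$. Since $|a_iz_i|^2=a_it_i\varepsilon$, (11) gives $|z_j|^2=o(\varepsilon)$ for $j\le r$.

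A component $i>r$ in cell $j$ therefore contributes $Q_j(v)$, where $v=\sqrt t\,e$, with weight $\varphi(b_j^*)$. As $\frac12t^{N/2-1}dt\,de=dv$, we obtain $(\sum_j\varphi(b_j^*)\tau_j)^{*m}$, with normalization $\varepsilon^{k+m\alpha}|\log\varepsilon|^m$.

*Case $\alpha>N/2$.* Fix the cells, with $m_j$ indices $i>r$ in cell $j$, and put $z_i=\sqrt{\varepsilon/a_i}\,v_i$. Each such component contributes $\varepsilon^{N/2}a^{\gamma-1}da\,dv$, and the region $a\le1$, $|v|\le C$ has finite measure.

In cell $j$, let $U$ be the matrix with columns $v_i$ and let $u=(\sqrt{a_i})_i\in\mathbf R^{m_j}$. In the limit $a_j=a_j^*-|u|^2$. By (11), the sum of $a_iz_iz_i^t/\varepsilon$ over the whole cell tends to

$$U(I+uu^t/a_j)U^t .$$

The middle matrix has determinant $a_j^*/a_j$. Absorbing its square root into $U$ produces the factor $(a_j/a_j^*)^{N/2}$ and the measure $\tau_j^{*m_j}$.

All $m_j+1$ weights of the cell now carry the exponent $\gamma-1$. They sum to $a_j^*$, and a specified one is the largest. Their integral is

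$$\frac{(a_j^*)^{(m_j+1)\gamma-1}\,\Gamma(\gamma)^{m_j+1}}{(m_j+1)\,\Gamma((m_j+1)\gamma)}.$$

Multiply by $\varphi(b_j^*)^{m_j+1}$, take the product over $j$, and count the $m!/\prod_jm_j!$ assignments to cells. Up to a common factor this is $c_{m_1\dots m_r}$. The normalization is $\varepsilon^{k+mN/2}$.

In each case the limit measure is nonzero, finite on bounded sets and carried by $\mathcal C$. It satisfies $\mu(tA)=t^{k+2\lambda'}\mu(A)$. So it is a cone measure of degree $k/2+\lambda'$, and Example 4(3) gives $\nu(\mu)=k/2+\nu(\mu')$.

**Step 4: the relations (1).** Let $q_n$ be the empirical distribution. Put $\zeta_n=\sqrt n(q_n-q)$ and $\zeta_n(h)=\sum_xh(x)\zeta_n(x)$. Let $Y_n=1+\sum_xF_1(x)|\zeta_n(x)|$, where the envelope $F_1$ dominates the finitely many envelopes used below.

Rosenthal's inequality gives $E|\zeta_n(x)|^l\le C_lq(x)$ for $l\ge2$. So $Y_n$ is bounded in every $L^l$, and $\zeta_n$ is tight in the $F_1$-weighted $\ell^1$ space. By the central limit theorem and Skorokhod's representation, we may assume that $\zeta_n$ converges almost surely in that space. Its limit agrees with $\xi$ on functions of mean zero.

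Put $h=\sqrt n\,\ell_w$, and let $\mu_n$ be the rescaled image of the prior from Definition 2 with $\varepsilon=n^{-1/2}$. Step 3 shows that the prior mass of $\{\|\ell_w\|\le\varepsilon\}$ is of order $\varepsilon^{2\lambda}|\log\varepsilon|^{\theta-1}$. Hence $\mu_n(\|h\|\le1)\ge c$, and $\mu_n(\|h\|\le t)\le Ct^{2\lambda}$ for $t\ge1$.

The posterior is proportional to $e^{\beta\zeta_n(h)-\beta nK}\mu_n$, where

$$|\zeta_n(h)|\le Y_n\|h\|,\qquad nK\asymp\|h\|^2,\qquad nK=\tfrac12\|h\|^2+O(n^{-1/2}\|h\|^3).$$

For $t\ge CY_n$, the posterior mass of $\{\|h\|\ge t\}$ is therefore at most $Ce^{-ct^2}$. In particular $E_w^\beta\|h\|^l\le C_lY_n^l$.

Closed bounded subsets of $\mathcal C$ are compact, and the exponent converges uniformly on them. With $\bar h=E_w^\beta[h]$, it follows that almost surely

$$\bar h\to\langle h\rangle,\qquad E_w^\beta\|h\|^2\to\langle\|h\|^2\rangle,\qquad\zeta_n(\bar h)\to\langle\xi(h)\rangle .$$

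The predictive density is $q(1+\bar f)$ with $\bar f=E_w^\beta[f_w]$. By (7) and (9),

$$1+\bar f\ge1/F,\qquad|\bar f|\le n^{-1/2}Y_nF,\qquad|\sqrt n\bar f-\bar h|\le n^{-1/2}Y_n^2F.$$

Expand $\log(1+\bar f)$ as in (9). With errors $O(n^{-1/2}Y_n^3)$, we obtain

$$nB_g\approx\tfrac12\|\bar h\|^2,\qquad n\sum_x(q_n-q)\log(1+\bar f)\approx\zeta_n(\bar h),\qquad\sum_iV_w^\beta[\log p(x_i|w)]\approx E_w^\beta\|h\|^2-\|\bar h\|^2 .$$

The middle expression has mean $nE[G_n-T_n]$. All three are $O(Y_n^3)$, hence uniformly integrable. Definition 1 and (5) now give the first three limits in (1). The last follows from $E[C_n]=E[G_{n-1}]$. ∎

## C. Proof of Theorem 7

**Proof of (1).** For $b\ne b_1^*,\dots,b_r^*$ put $e_b=S_b/\|S_b\|$. The direction measure $\rho$ of $\tau_\varphi$ is the normalized image of $\|S_b\|^{-\alpha}\varphi(b)db$ under $b\mapsto e_b$. The direction measure of $\tau_\varphi^{*m}$ is the normalized image of

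$$\Big\|\sum_{i=1}^mc_ie_i\Big\|^{-m\alpha}\,\mathrm{Dirichlet}_\alpha(dc)\prod_{i=1}^m\rho(de_i) \tag{12}$$

under the map to the direction of $\sum_ic_ie_i$.

Fix $\Theta$. Formula (12) defines a cone measure of degree $\lambda'$ for any probability $\rho$ on the closure of $\{e_b:b\in\Theta\}$. Call its singular fluctuation $\nu[\rho]$. By (8), $\|\sum_ic_ie_i\|$ is bounded below and all the directions have a common envelope. Lemma 9(1) shows that $\nu[\rho]$ is weakly continuous in $\rho$.

The densities $\varphi$ on $\Theta$ form a convex set, so their values of $\nu(\mu')$ form an interval $I_\Theta$. Concentrating $\varphi$ near finitely many points approximates any $\rho$ carried by finitely many $e_b$. So the closure of $I_\Theta$ contains $\nu[\rho]$ for every such $\rho$.

A single point gives $\nu[\rho]=\nu_0(\lambda')$. For a positive $\varphi$, the support of the direction measure contains every $e_b$, and distinct $b$ give linearly independent $S_b$. By Theorem 5(1), each $I_\Theta$ has infimum $\nu_0(\lambda')$ and lies in $(\nu_0(\lambda'),\nu_\infty(\lambda'))$. It remains to approach the upper end by varying $\Theta$.

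As $|b|\to\infty$, $\pi_b$ tends to zero pointwise, while $\|\pi_b\|\ge(\pi_b,1)=1$. So $\pi_b/\|\pi_b\|\to0$ weakly. Since $\tilde L$ is finite dimensional, $e_b\to0$ weakly as well. For each $J\ge2m$ we can therefore choose $J$ points whose vectors $e_b$ have pairwise inner products at most $1/J$ in absolute value. Let $\rho_J$ be uniform on these vectors, and take a box containing the points.

In (12) we then have

$$1\ge\Big\|\sum_ic_ie_i\Big\|^2\ge\frac1m-\frac1J\ge\frac1{2m}.$$

The resulting direction measure $\sigma_J$ satisfies

$$\iint|(\omega,\omega')|\,d\sigma_J\,d\sigma_J\le C\iint|(e,e')|\,d\rho_J\,d\rho_J\le\frac{2C}J,$$

with $C$ depending only on $m$ and $\alpha$. Lemma 9(2) gives $\nu[\rho_J]\to\nu_\infty(\lambda')$. The union of the $I_\Theta$ is therefore the whole open interval, and (2) finishes the proof.

**Proof of (2).** The measure $\mu'$ lies in the span of the $Q_j(v)$, which has dimension $rN(N+1)/2$. Apply Theorem 5(2).

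**Proof of (3).** Let $r=1$ and write $b^*=b_1^*$. Put $[v,v']=\sum_lv_lv_l'/b_l^*$ and $u=[b-b^*,b'-b^*]$. Summing the Poisson series gives $(\pi_b,\pi_{b'})=e^u$. So the Taylor terms of $\pi_b$ of different degrees are orthogonal, and

$$(S_b,S_{b'})=e^u-1-u\ge0,\qquad(Q_1(v),Q_1(v'))=\tfrac12[v,v']^2\ge0. \tag{13}$$

After a linear change of $v$, an isometry identifies $Q_1(v)$ with $vv^t$. By Theorem 6, $\mu'$ is proportional to $\tau_1^{*(H-1)}$, and hence to the image of Lebesgue measure under $U\mapsto UU^t$. On symmetric matrices $\xi$ is realized by $S\mapsto\operatorname{tr}(XS)$, which proves formula (3).

For $N=1$, the measure $\mu'$ lies on a single ray and has degree $(H-1)/4$. Theorem 5(1) gives the last assertion. ∎

## D. Proof of Theorem 8

Here $\mu'$ is proportional to $\tau^{*m}$, where $\tau$ is $\tau_\varphi$ or $\tau_1$. Let $\rho$ be the direction measure of $\tau$, with support $\Omega$ and mean $\bar\omega$. By (13), $(\omega,\omega')\ge0$ on $\Omega\times\Omega$. Hence $(\bar\omega,\omega)$ is positive on $\Omega$, and it is bounded below by compactness.

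**Step 1: an exponential tilt.** On the closed convex cone $\mathcal Y=\{y:(y,\omega)\ge0\text{ for all }\omega\in\Omega\}$ put

$$A(y)=\int e^{-(y,h)}\tau(dh),\qquad\Psi(y)=\tfrac12\|y\|^2+\log A(y).$$

The function $\Psi$ is strictly convex and lower semicontinuous, and it is finite at $\bar\omega$. It is coercive because $A(y)\ge c\|y\|^{-\min\{\alpha,N/2\}}$. So it has a unique minimizer $y$.

Each $\omega\in\Omega$ lies in $\mathcal Y$. The one-sided derivative in that direction gives, by monotone convergence,

$$(y,\omega)\ge\frac1{A(y)}\int(\omega,h)e^{-(y,h)}d\tau\ge\frac1{A(y)}\int(\omega,h)e^{-\|y\|\|h\|}d\tau=c\,(\omega,\bar\omega)\ge c'>0 .$$

Thus $y$ is an interior point of $\mathcal Y$. Under the probability $\Pi=e^{-(y,h)}\tau/A(y)$, we have $\|h\|\le C(y,h)$, and $\|h\|$ has an exponential moment. The condition $\nabla\Psi(y)=0$ says that $y$ is the mean of $\Pi$. Let $\Sigma$ be its covariance operator, which is of trace class.

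**Step 2: reduction to a normalized sum.** Let $h_1,\dots,h_m$ be independent with law $\Pi$, and put $\eta_m=m^{-1/2}\sum_i(h_i-y)$. By homogeneity, $\tau^{*m}$ is proportional to the law of $h=\sqrt m\,y+\eta_m$ weighted by $e^{\sqrt m(y,h)}$. Completing the square and using $E\xi(y)=0$ gives

$$E\log\int e^{t\xi(h)-\|h\|^2/2}\,d\tau^{*m}=\text{const}+\Phi_m(t),\qquad\Phi_m(t)=E_\xi\log E_\Pi\,e^{t\xi(\eta_m)-\|\eta_m\|^2/2},$$

where the constant does not depend on $t$. The function $\Phi_m$ is convex, and rescaling $h$ in Definition 1 gives

$$\nu(\mu')=\frac{\Phi_m'(\sqrt\beta)}{2\sqrt\beta}.$$

**Step 3: the limit.** Let $\Xi=\sup_\Omega|\xi|$. By Jensen's inequality, the logarithm in $\Phi_m$ is at least $-\frac12\operatorname{tr}\Sigma$. It is at most $Ct^2\Xi^2$, uniformly in $m$:

- If $|t|\Xi\le c\sqrt m$, the exponential moment of $\|h\|$ gives $\log E_\Pi e^{t\xi(\eta_m)}\le Ct^2\Xi^2$.
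- Otherwise, $\|h_i\|\le C(y,h_i)$ gives $|\xi(\eta_m)|\le C\Xi(\|\eta_m\|+\sqrt m)$, so the exponent itself is at most $Ct^2\Xi^2$.

For fixed $\xi$, apply the Hilbert space central limit theorem to the pair $(\eta_m,\xi(\eta_m))$. The first bound, used at $2t$, supplies uniform integrability. Evaluating the Gaussian integral, the logarithm tends to

$$\frac{t^2}2\Big[\mathrm{Var}_\Pi\,\xi(h)-\big(v_\xi,(I+\Sigma)^{-1}v_\xi\big)\Big]-\frac12\log\det(I+\Sigma),\qquad v_\xi=\mathrm{Cov}_\Pi(\xi(h),h).$$

Over $\xi$, the variance has mean $\operatorname{tr}\Sigma$, and $v_\xi$ is centered with covariance $\Sigma^2$. By dominated convergence,

$$\Phi_m(t)\to\frac{t^2}2\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big)-\frac12\log\det(I+\Sigma).$$

The $\Phi_m$ are convex and the limit is differentiable, so the derivatives converge too. With (2), this proves the first assertion.

If $\alpha\ge N/2$, identify $\tau$ with the image of Lebesgue measure under $v\mapsto vv^t$. The choice $y=I_N/\sqrt2$ makes $v$ normal with covariance $I_N/\sqrt2$. Then $\Pi$ has mean $y$, so $y$ is the minimizer. For symmetric $S$ we have $\mathrm{Var}(v^tSv)=\|S\|^2$, so $\Sigma$ is the identity on a space of dimension $N(N+1)/2$. The limit is $N/2+N(N+1)/8=N(N+5)/8$. ∎
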